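# Exact Objective Rates of the Krasnosel'skiĭ–Mann Algorithm: From Sparse-Spectrum Trading to Convex Composite Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai and Yang compute a linear trading position with sparse spectrum (LTPSS) by a Krasnosel'skiĭ–Mann (KM) algorithm. They prove that its objective value descends, and that it converges linearly if no singular value of the prediction matrix equals the regularization parameter. Their argument is specific to that model. We determine the exact worst-case objective gap of this algorithm over all convex composite problems. The result holds at every iteration, for every sharpness modulus $\delta\ge0$, and for arbitrary relaxation parameters in $(0,1]$ after the algorithm's initial full step. It allows step sizes up to $3/(2M)$, where $M$ is the smoothness constant. One scalar recursion gives the sublinear phase, the linear phase and the transition between them. For LTPSS, we obtain explicit linear convergence to a global minimizer with no condition on the singular values.

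## 1 Introduction

In signal-based trading, a matrix $L$ converts current signals into asset positions. Kelly et al. [2023] build $L$ from the leading singular directions of a prediction matrix, called principal portfolios (PPs). Lai and Yang [2025] add a nuclear norm penalty and solve the resulting LTPSS model with a KM algorithm. Each iteration averages the current point with the output of a proximal-gradient operator. Their main theorem concerns the objective value at these averaged points, and they remark that such rates are hard to obtain for general problems.

A general and exact analysis meets three **difficulties.**

1. A KM iterate is not a proximal output, so the algorithm supplies no subgradient at the point being evaluated.
2. A general problem does not split into scalar problems. Adding a risk term to LTPSS can already destroy this structure.
3. The worst case is sublinear at first and linear later, and an exact bound must follow this change.

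Our **contributions** are as follows.

1. We construct a potential for the KM proximal-gradient algorithm that accounts for the missing subgradient (Theorem 4).
2. We prove a descent inequality that gives Q-linear convergence under constant relaxation for every problem with sharp minima, and that can hold with equality at every step (Theorem 5).
3. As our main result, we find the exact worst-case objective gap at each iteration (Theorem 6). Without sharpness it equals
$$\frac{R^2}{4\beta(\theta_0+\dots+\theta_{k-1})},$$
where $R$ bounds the initial distance, $\beta$ is the step size and $\theta_j$ are the relaxation parameters. With sharpness, we also find the exact iteration by which the linear phase must begin.
4. We remove the nondegeneracy hypothesis from the theorem of Lai and Yang and correct its criterion for strict descent (Corollary 7).

## 2 Preliminaries and Related Works

### 2.1 LTPSS and Its Convergence Theorem

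Let $\hat\Pi\in\mathbb R^{N\times N}$ be the prediction matrix, with singular value decomposition $\hat\Pi^\top=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_N)V^\top$. The PPs are the matrices $u_iv_i^\top$ formed from the columns of $U$ and $V$. We write $\mathcal P$ for their span. For $\eta\ge0$, the model is
$$\min_{L\in\Omega}F(L):=-\mathrm{tr}(L\hat\Pi)+\eta\|L\|_*,\qquad \Omega:=\{L:\|L\|_2\le1\}.\tag{LTPSS}$$
Lai and Yang use the operator
$$\mathscr T(L):=\mathrm{proj}_\Omega\big(\mathrm{prox}_{\beta\eta\|\cdot\|_*}(L+\beta\hat\Pi^\top)\big).$$
Here $\mathrm{proj}_\Omega(A):=U\check\Gamma V^\top$, where $\check\Gamma$ is the diagonal part of $U^\top AV$ with entries clipped to $[-1,1]$. Their algorithm takes one full step and then relaxes with $\theta\in(0,1)$:
$$L^{(1)}=\mathscr T(L^{(0)}),\qquad L^{(k+1)}=(1-\theta)L^{(k)}+\theta\mathscr T(L^{(k)})\quad(k\ge1).\tag{1}$$

Their Theorem 7 states that $F(L^{(k)})$ is nonincreasing. Part (a) asserts strict descent when, for some $i$, both $\sigma_i\ne\eta$ and the $i$-th PP coefficient of $L^{(k)}$ is nonzero. Part (b) gives a linear rate when $\sigma_i\neq\eta$ for all $i$.

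### 2.2 Existing Convergence Rates

**Orders of convergence.** Boţ and Nguyen [2023] obtain an $o(1/k)$ fixed-point residual for a KM method with momentum. For relaxed proximal-gradient steps, Salzo [2017] proves an $o(1/k)$ objective rate, and Tseng and Yun [2009] prove linear convergence under an error bound. These works do not identify the worst-case objective gap.

**Exact bounds without relaxation.** Taylor et al. [2017] show that the worst case of the proximal point method is $R^2/(4\beta k)$, attained by a multiple of $|x|$. We use the same family for our lower bounds. Teboulle and Vaisbourd [2023] prove this value for the proximal-gradient method with $\beta\le1/M$. Condat and Richtárik [2026] extend it to $\beta\le3/(2M)$ and to varying step sizes. The case $\theta_k\equiv1$, $\delta=0$ of Theorem 6 is therefore known. These results do not cover relaxation, because a relaxed proximal step is generally not a proximal step of smaller size.

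**Exact bounds with relaxation.** Wang et al. [2026] treat the proximal point method with constant relaxation in $(0,\sqrt2]$ and with several special schedules; see also Chikhi [2026]. Liu and Hu [2026] treat Douglas–Rachford splitting with relaxations in $[15/16,25/16]$. The bounds of Wang et al. and of Liu and Hu concern the last proximal output, not the KM iterate. They involve neither a forward gradient step nor a linear phase.

**Sharp minima.** Weak sharp minima, and finite termination of unrelaxed methods under this condition, are studied by Ferris [1991] and Burke and Ferris [1993].

We know of no earlier exact worst case for the objective at the relaxed iterates of the composite algorithm, with or without sharpness.

## 3 Methodology

We first embed LTPSS in a general problem class. We then construct the potential, derive the rates, and return to LTPSS.

### 3.1 Composite Model with Sharp Minima

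**Definition 1.** Let $M,\delta\ge0$ and $R>0$. An *instance* of the class $\mathcal C(M,\delta,R)$ consists of a real Hilbert space, functions $f,g$ on it, and a point $x_0$, such that:

- $f$ is convex and differentiable, and $\nabla f$ is $M$-Lipschitz;
- $g$ is proper, closed and convex;
- $F:=f+g$ attains its minimum $F^*$ on a nonempty set $\mathcal S$, and $\mathrm{dist}(x_0,\mathcal S)\le R$;
- $F(x)-F^*\ge\delta\,\mathrm{dist}(x,\mathcal S)$ for all $x$.

The last condition is vacuous when $\delta=0$. We fix $\beta>0$ with $\beta M\le3/2$ and consider
$$z_k:=\mathrm{prox}_{\beta g}\big(x_k-\beta\nabla f(x_k)\big),\qquad x_{k+1}:=(1-\theta_k)x_k+\theta_kz_k.\tag{2}$$
As in (1), we take $\theta_0=1$. The other $\theta_k\in(0,1]$ are arbitrary. Thus $x_k\in\mathrm{dom}\,g$ for $k\ge1$. Set
$$\Delta_k:=F(x_k)-F^*,\qquad s_k:=\sum_{j=0}^{k-1}\theta_j,\qquad s_0:=0.$$
Since $s_{k+1}\ge1$,
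$$(1-\theta_k)s_{k+1}\le s_{k+1}-\theta_k=s_k\qquad(k\ge0).\tag{3}$$

For LTPSS we exclude only the case $\hat\Pi=0$, $\eta=0$, where the objective is constant.

**Proposition 2.** *Let $\delta_*$ be the smallest nonzero number among $|\sigma_i-\eta|$ and $\sigma_i+\eta$, $1\le i\le N$. Restricted to $\mathcal P$, LTPSS satisfies Definition 1 with $M=0$ and $\delta=\delta_*$, and $\mathscr T$ is the map $x_k\mapsto z_k$ of (2). Every minimizer over $\mathcal P\cap\Omega$ is a minimizer over $\Omega$.*

Supplementary A.1 gives the proof.

### 3.2 A Potential for the Krasnosel'skiĭ–Mann Algorithm

**Normalization.** Replacing $(f,g,M,\delta,\beta)$ by $(\beta f,\beta g,\beta M,\beta\delta,1)$ preserves the iterates and multiplies each gap by $\beta$. In this subsection and in the upper-bound proofs of Section 3.3, we therefore assume $\beta=1$, $M\le3/2$ and $F^*=0$.

Let $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The standard inequalities for smooth convex functions [Bauschke and Combettes, 2017, Theorem 18.15] give
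$$\tfrac13\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\tfrac M2\|x-y\|^2.\tag{4}$$
Applying the lower bound to $D_f(y,x)$ yields
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge D_f(x,y)+\tfrac13\|\nabla f(x)-\nabla f(y)\|^2.\tag{5}$$

Let $x^*$ be the point of $\mathcal S$ nearest to $x_0$. Define
$$G_k:=x_k-z_k,\qquad q_k:=G_k-\nabla f(x_k)\in\partial g(z_k),\qquad a_k:=\nabla f(x_k)-\nabla f(x^*),$$
$$\psi_k:=f(x_k)+g(z_k)+\langle q_k,G_k\rangle.$$
Set $\epsilon_0:=0$, and for $k\ge1$ set
$$\epsilon_k:=F(x_k)-\psi_k=g(x_k)-g(z_k)-\langle q_k,x_k-z_k\rangle\ge0.$$
This is the error made by using at $x_k$ the subgradient obtained at $z_k$.

**Lemma 3.** *For every $k\ge0$,*
$$\langle G_k,x_k-x^*\rangle\ge\psi_k+\tfrac13\|a_k\|^2,\tag{6}$$
$$F(x_{k+1})\le\psi_k+(1-\theta_k)\epsilon_k-\theta_k\|G_k\|^2+D_f(x_{k+1},x_k).\tag{7}$$
*Moreover, put*
$$\phi:=F(z_k),\qquad \rho:=\mathrm{dist}(z_k,\mathcal S),\qquad \bar b:=\nabla f(x_k)-\nabla f(z_k),$$
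$$\omega:=\|G_k-\bar b\|,\qquad \bar D:=D_f(z_k,x_k),\qquad Y:=\|G_k\|^2-\omega^2-\bar D.$$
*Then*
$$\psi_k=\phi+\omega^2+Y,\qquad Y\ge\bar D-\tfrac13\|\bar b\|^2\ge0,\tag{8}$$
$$\phi+\tfrac13\|\nabla f(z_k)-\nabla f(x^*)\|^2\le\omega\rho.\tag{9}$$
*In particular, $\omega\ge\phi/\rho\ge\delta$ if $z_k\notin\mathcal S$.*

Supplementary A.2 gives the proof. For $k\ge1$, define
$$\Phi_k:=\tfrac12\|x_k-x^*\|^2+s_k(\psi_k+2\epsilon_k)+\tfrac{s_k^2}{2}\|G_k\|^2-\tfrac13\|a_k\|^2.$$
This modifies the classical gradient-flow energy $\frac12\|x-x^*\|^2+tF(x)+\frac{t^2}2\|\nabla F(x)\|^2$. Discrete forms of that energy appear in Teboulle and Vaisbourd [2023] and Grimmer et al. [2024]. Here the term in $\epsilon_k$ handles relaxation, and the term in $a_k$ permits steps longer than $1/M$.

**Theorem 4.** *For all $k\ge1$, $\Phi_{k+1}\le\Phi_k\le R^2/2$.*

*Proof.* Fix $k\ge0$. Write $\theta=\theta_k$, $s=s_k$, $s'=s+\theta$, $G=G_k$ and $G'=G_{k+1}$. Let
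$$b:=a_k-a_{k+1},\quad e:=q_k-q_{k+1},\quad D:=D_f(x_{k+1},x_k),\quad d:=\tfrac12\big(\|G\|^2-\|G'\|^2\big).$$
Then
$$G'=G-b-e,\qquad z_k-z_{k+1}=\theta G-b-e,\qquad d=\langle G,b+e\rangle-\tfrac12\|b+e\|^2.$$
By (4), (5) and monotonicity of $\partial g$,
$$\theta\langle b,G\rangle\ge D+\tfrac13\|b\|^2\ge\tfrac23\|b\|^2,\qquad \theta\langle e,G\rangle\ge\langle e,b+e\rangle.\tag{10}$$
We use the identity $\langle e,b+e\rangle-\frac12\|b+e\|^2=\frac12\|e\|^2-\frac12\|b\|^2$ twice. First, (10) and $\theta\le1$ give
$$\theta d\ge\tfrac23\|b\|^2+\langle e,b+e\rangle-\tfrac12\|b+e\|^2\ge\tfrac16\|b\|^2.\tag{11}$$
Second,
$$\begin{aligned}
d-D-\langle e,G'\rangle&=(1-\theta)\langle b,G\rangle+\big(\theta\langle b,G\rangle-D\big)+\tfrac12\|e\|^2-\tfrac12\|b\|^2\\
&\ge\Big(\frac{2(1-\theta)}{3\theta}-\frac16\Big)\|b\|^2.
\end{aligned}\tag{12}$$

Next, add the three relations
$$\begin{aligned}
f(x_{k+1})&=f(x_k)-\theta\langle\nabla f(x_k),G\rangle+D,\\
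g(z_{k+1})&\ge g(z_k)+\langle q_k,(1-\theta)G-G'\rangle,\\
\langle q_{k+1},G'\rangle&=\langle q_k,G'\rangle-\langle e,G'\rangle.
\end{aligned}$$
The result is $\psi_{k+1}\ge\psi_k-\theta\|G\|^2+D-\langle e,G'\rangle$. Since $\psi_{k+1}+2\epsilon_{k+1}=2F(x_{k+1})-\psi_{k+1}$, inequality (7) gives
$$\psi_{k+1}+2\epsilon_{k+1}\le\psi_k+2(1-\theta)\epsilon_k-\theta\|G\|^2+D+\langle e,G'\rangle.$$
By (6),
$$\tfrac12\|x_{k+1}-x^*\|^2\le\tfrac12\|x_k-x^*\|^2-\theta\psi_k-\tfrac\theta3\|a_k\|^2+\tfrac{\theta^2}2\|G\|^2.$$
Substitute these two estimates and $\|G'\|^2=\|G\|^2-2d$ into $\Phi_{k+1}$. The coefficient of $\|G\|^2$ becomes $\frac12(s'-\theta)^2=\frac12s^2$. The coefficient of $\epsilon_k\ge0$ is at most $2s$, by (3). With $Z:=s'd-D-\langle e,G'\rangle$, we obtain
$$\Phi_{k+1}\le\tfrac12\|x_k-x^*\|^2+s(\psi_k+2\epsilon_k)+\tfrac{s^2}2\|G\|^2-s'Z-\tfrac\theta3\|a_k\|^2-\tfrac13\|a_{k+1}\|^2.\tag{13}$$

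**Case $k=0$.** Here $s=0$ and $s'=\theta=1$. By (12),
$$-Z\le\tfrac16\|a_0-a_1\|^2\le\tfrac13\|a_0\|^2+\tfrac13\|a_1\|^2.$$
Hence (13) gives $\Phi_1\le R^2/2$.

**Case $k\ge1$.** Here $s'-1\ge\theta$, and $d\ge0$ by (11). Adding (11) and (12) gives $Z\ge\frac{2(1-\theta)}{3\theta}\|b\|^2\ge0$, so $s'Z\ge Z$. Since $a_k=a_{k+1}+b$, Young's inequality gives
$$(1-\theta)\|a_k\|^2\le\|a_{k+1}\|^2+\tfrac{1-\theta}\theta\|b\|^2\le\|a_{k+1}\|^2+3s'Z.$$
The last three terms of (13) therefore sum to at most $-\frac13\|a_k\|^2$. Thus $\Phi_{k+1}\le\Phi_k$. ∎

### 3.3 Descent Property and Exact Convergence Rate

The following statements are in the original scale.

**Theorem 5.** *For every instance of $\mathcal C(M,\delta,R)$ and every $k\ge1$:*

*(a) We have*
$$\Delta_{k+1}\le\Delta_k-\frac{\theta_k}{\beta}\Big(1-\frac{\beta M\theta_k}{2}\Big)\|x_k-z_k\|^2.$$
*The descent is strict if and only if $x_k\notin\mathcal S$.*

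*(b) We have*
$$\Delta_{k+1}\le\Delta_k-\theta_k\min\{\Delta_k,\beta\delta^2\}.$$
*One instance attains equality for all $k\ge1$.*

Part (a) is standard and is included for completeness. If $\delta>0$ and $\Delta_1>0$, part (b) gives the Q-linear factor $1-\theta_k\min\{1,\beta\delta^2/\Delta_1\}$ from the first iterate on.

*Proof.* **Part (a):** Insert $\psi_k=F(x_k)-\epsilon_k$ and the upper bound of (4) into (7). For strictness, note that $x_k=z_k$ if and only if $x_k\in\mathcal S$.

**Part (b):** Convexity gives
$$\Delta_{k+1}\le(1-\theta_k)\Delta_k+\theta_k\phi.\tag{14}$$
If $z_k\in\mathcal S$, then $\phi=0$. Otherwise Lemma 3 gives $\Delta_k\ge\psi_k\ge\phi+\delta^2$. The bound follows in both cases.

For equality, return to the original scale and take $f=0$, $g=c|\cdot|$ on $\mathbb R$, and $x_0=R$. This is an instance whenever $c\ge\delta$. Its iterates satisfy
$$x_{j+1}=\max\{x_j-\theta_j\beta c,\ (1-\theta_j)x_j\}.\tag{15}$$
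The choice $c=\delta$ gives equality at every step. ∎

To state the main result, define for $s>0$
$$h(s):=\max_{c\ge\delta}\,(cR-\beta sc^2)=\begin{cases}\dfrac{R^2}{4\beta s},&2\beta\delta s\le R,\\[2mm] \delta(R-\beta\delta s),&2\beta\delta s>R,\end{cases}$$
and let
$$W_0:=0,\qquad W_{k+1}:=\max\{(1-\theta_k)W_k,\ h(s_{k+1})\}.\tag{16}$$

**Theorem 6 (Exact rate).** *Let $\beta M\le3/2$, $\theta_0=1$, and $\theta_j\in(0,1]$ for $j\ge1$. For every $k\ge1$:*

*(a) Every instance of $\mathcal C(M,\delta,R)$ satisfies $F(x_k)-F^*\le W_k$.*

*(b) Some instance attains equality. If $R\le1$, it can be chosen to be an LTPSS instance.*

*(c) We have $W_k\le R^2/(4\beta s_k)$. Equality holds whenever $2\beta\delta s_k\le R$, and hence always if $\delta=0$.*

*(d) If $\beta\delta(1+s_k)\ge R$, then every instance has $z_k\in\mathcal S$, and*
$$\Delta_{k+1}\le(1-\theta_k)\Delta_k,\qquad W_{k+1}=(1-\theta_k)W_k.$$
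*If $0<\beta\delta(1+s_k)<R$, then some instance has $z_k\notin\mathcal S$.*

*Proof.* **Part (a):** In the normalized scale, we claim that for every $k\ge0$,
$$z_k\notin\mathcal S\quad\Longrightarrow\quad\delta(1+s_k)<R\ \text{ and }\ \Delta_{k+1}\le h(s_{k+1}).\tag{17}$$
Assume $z_k\notin\mathcal S$ and use the notation of Lemma 3. Then $\rho,\phi>0$ and $\omega\ge\delta$. Expanding $\|z_k-x^*\|^2\ge\rho^2$ and applying (6) gives
$$\tfrac12\|x_k-x^*\|^2\ge\tfrac12\rho^2+\psi_k+\tfrac13\|a_k\|^2-\tfrac12\|G_k\|^2.\tag{18}$$

*Case $k\ge1$.* Put $t:=1+s_k$. Theorem 4 and (18) yield
$$\tfrac12R^2\ge\tfrac12\rho^2+t\psi_k+2s_k\epsilon_k+\tfrac{s_k^2-1}2\|G_k\|^2.$$
We have $s_k\ge1$, $\|G_k\|^2\ge\omega^2+Y$, and
$$t+\tfrac{s_k^2-1}2=\tfrac{t^2}2\ge2s_k.$$
Using (8), we conclude that
$$\tfrac12R^2\ge\tfrac12\rho^2+t\phi+\tfrac{t^2}2\omega^2+2s_k(Y+\epsilon_k).\tag{19}$$
In particular $R>t\omega\ge t\delta$, which is the first assertion of (17).

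Set $\tau:=\min\{2s_{k+1},R/\delta\}$, with $R/0:=\infty$. Since $s_{k+1}\ge\max\{1,s_k\}$ and $R>t\delta$, we have $\tau\ge t$. By (9),
$$\tfrac12\rho^2\ge(\tau-t)\omega\rho-\tfrac{(\tau-t)^2}2\omega^2\ge(\tau-t)\phi-\tfrac{(\tau-t)^2}2\omega^2.$$
By (3), $2s_k\ge\tau(1-\theta_k)$. Substituting both facts into (19) gives
$$\frac{R^2}{2\tau}\ge\phi+\Big(t-\frac\tau2\Big)\omega^2+(1-\theta_k)(Y+\epsilon_k).$$
On the other hand, (14) and (8) give
$$\Delta_{k+1}\le\phi+(1-\theta_k)(\omega^2+Y+\epsilon_k).$$
Since $t-(1-\theta_k)=s_{k+1}\ge\tau/2$ and $\omega\ge\delta$,
$$\Delta_{k+1}\le\frac{R^2}{2\tau}-\Big(s_{k+1}-\frac\tau2\Big)\delta^2.$$
For either possible value of $\tau$, the right side equals $h(s_{k+1})$.

*Case $k=0$.* Now $z_0=x_1$ and $\bar b=a_0-a_1$. From (18) and (8),
$$\tfrac12R^2\ge\tfrac12\rho^2+\phi+\tfrac12\omega^2+\tfrac12(Y-\bar D)+\tfrac13\|a_0\|^2.$$
By (8) and (9), the last two terms satisfy
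$$\tfrac12(Y-\bar D)+\tfrac13\|a_0\|^2\ge-\tfrac16\|a_0-a_1\|^2+\tfrac13\|a_0\|^2\ge-\tfrac13\|a_1\|^2\ge\phi-\omega\rho.$$
Hence $R^2\ge(\omega-\rho)^2+4\phi$. Let $c:=\max\{\phi/\rho,\sqrt\phi\}\ge\delta$.

- If $\phi\ge\rho^2$, then $\omega\ge c=\phi/\rho\ge\rho$. Thus $R^2\ge(c-\rho)^2+4c\rho=(c+\rho)^2$.
- If $\phi<\rho^2$, then $c=\sqrt\phi$ and $R\ge2c$.

In both cases $R\ge c+\phi/c$. Therefore $R>\delta$ and $\Delta_1=\phi\le cR-c^2\le h(1)$. This proves (17).

If instead $z_k\in\mathcal S$, then $\Delta_1=0$ when $k=0$, and $\Delta_{k+1}\le(1-\theta_k)\Delta_k$ when $k\ge1$. Together with (17), this gives $\Delta_k\le W_k$ by induction. The normalization multiplies $\Delta_k$, $h$ and $W_k$ by the same factor $\beta$, so (a) holds in the original scale. We use that scale from here on.

**Part (b):** If $W_k=0$, every instance attains it. Otherwise, unrolling (16) gives an index $m\in\{1,\dots,k\}$ with
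$$W_k=h(s_m)\prod_{j=m}^{k-1}(1-\theta_j).$$
Let $c\ge\delta$ attain the maximum defining $h(s_m)$, and use the instance of (15). Then $x_m\ge R-\beta cs_m$ and $x_k\ge x_m\prod_{j=m}^{k-1}(1-\theta_j)$. Hence $\Delta_k=cx_k\ge W_k$, and (a) gives equality. For $R\le1$, LTPSS with $N=1$, $\hat\Pi=0$, $\eta=c$ and $L^{(0)}=R$ has the same iterates and objective values.

**Part (c):** Since $h(s)\le R^2/(4\beta s)$, the upper bound follows by induction from (3) and (16). The equality follows from $W_k\ge h(s_k)$.

**Part (d):** If $\beta\delta(1+s_k)\ge R$, then (17) forces $z_k\in\mathcal S$, and (14) gives the contraction. Applying it to an instance that attains $W_{k+1}$ shows $W_{k+1}\le(1-\theta_k)W_k$. The reverse inequality is part of (16).

If $0<\beta\delta(1+s_k)<R$, use (15) with $c=\delta$. Then $x_k\ge R-\beta\delta s_k>\beta\delta$, so $z_k>0$. ∎

### 3.4 Unconditional Linear Convergence for LTPSS

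For iteration (1), $s_k=1+\theta(k-1)$ when $k\ge1$. Let $\Delta_k:=F(L^{(k)})-\min_\Omega F$.

**Corollary 7.** *Let $\beta>0$, $\theta\in(0,1]$ and $L^{(0)}\in\mathbb R^{N\times N}$. Any number of the $\sigma_i$ may equal $\eta$. There is a global minimizer $L^*$ of LTPSS such that, for all $k\ge1$:*

*(a) $\Delta_{k+1}\le\big(1-\theta\min\{1,\beta\delta_*/2\}\big)\Delta_k$. The descent is strict exactly when $L^{(k)}$ is not a global minimizer.*

*(b) If $\beta\delta_*s_k\ge2$, then $L^{(k+1)}-L^*=(1-\theta)(L^{(k)}-L^*)$ and $\Delta_{k+1}\le(1-\theta)\Delta_k$.*

*(c) If $L^{(0)}\in\mathcal P$ is within Frobenius distance $R$ of a minimizer in $\mathcal P$, then $\Delta_k\le W_k$ with $\delta=\delta_*$. In particular, a start of the form $\sum_{i\le l}u_iv_i^\top$ gives*
$$\Delta_k\le\frac{N}{4\beta\,(1+\theta(k-1))}$$
*for all $\hat\Pi$ and $\eta$.*

Supplementary A.3 gives the proof. The start in (c) is the one used in the experiments of Lai and Yang.

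Part (a) corrects their criterion for strict descent. Take $N=1$, $\hat\Pi=\sigma_1>\eta$ and $L^{(k)}=1$. Their condition holds, but this point is a fixed point and the objective does not decrease.

## 4 Worst-Case Examples

### 4.1 Three Phases of Convergence

Take $R=\beta=1$, $\delta=1/4$ and $\theta_k=1/2$ for $k\ge1$. Recursion (16) gives:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_k$ | 1 | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 |
| $W_k$ | 1/4 | 1/6 | 1/8 | 3/32 | 1/16 | 1/32 | 1/64 |

Up to $k=3$, sharpness gives no benefit and $W_k=1/(4s_k)$. Each of the next two steps reduces the worst case by $\theta\beta\delta^2=1/32$. From $k=5$ on, each step halves it.

### 4.2 Necessity of the Assumptions

**The initial full step.** Suppose $\theta_j<1$ for all $j\ge0$. In (15), $\Delta_k\ge cR\prod_{j<k}(1-\theta_j)$, which is unbounded as $c\to\infty$. No finite bound over $\mathcal C(M,\delta,R)$ then exists.

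**Relaxation at most one.** Let $\beta=1$, $f=0$, and let $g(x)=x$ for $x\ge0$ and $g(x)=\infty$ otherwise. From $x_0=2$ we get $x_1=1$ and $z_1=0$. If $\theta_1>1$, then $x_2<0$ and $F(x_2)=\infty$.

**The step size.** Let $\beta=1$ and $M>3/2$. On $\mathbb R^2$, take
$$f(\xi)=\tfrac M2\xi_1^2,\qquad g(\xi)=\max\{2\xi_2-\xi_1,0\},\qquad x_0=\Big(-\frac1{M-1},\,4\Big).$$
The origin is a minimizer, and $R^2:=\|x_0\|^2<20$. The gradient step gives $(1,4)$, and the proximal step gives $x_1=(2,2)$. Thus
$$\Delta_1=2M+2>5>R^2/4.$$
The constant $3/2$ in Theorem 6 cannot be increased.

## 5 Conclusion

Recursion (16) is the exact worst-case objective gap of the KM proximal-gradient algorithm. It covers all convex composite problems with a minimizer, every sharpness modulus, and all relaxation schedules in $(0,1]$ that begin with a full step. For LTPSS, linear convergence to a global minimizer needs no nondegeneracy hypothesis. The general proof uses no spectral decomposition, so the bound for $\delta=0$ also covers iteration (2) on trading models with a smooth convex risk term.

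The exact worst case of the relaxed algorithm for $\beta M>3/2$ is not determined here. Another open direction is to replace sharpness by weaker growth conditions.

## A Supplementary Material

### A.1 Proof of Proposition 2

The map $\lambda\mapsto U\,\mathrm{diag}(\lambda)V^\top$ is an isometry from $\mathbb R^N$ onto $\mathcal P$ with the Frobenius norm. It identifies $\mathcal P\cap\Omega$ with $[-1,1]^N$, where
$$F=\sum_iF_i(\lambda_i),\qquad F_i(\lambda):=\eta|\lambda|-\sigma_i\lambda.$$
Take $f(\lambda)=-\sum_i\sigma_i\lambda_i$. Let $g(\lambda)=\eta\|\lambda\|_1$ on the cube and $g=\infty$ outside it.

On $\mathcal P$, the operator $\mathscr T$ acts on each coordinate separately. It adds $\beta\sigma_i$, soft-thresholds by $\beta\eta$, and clips to $[-1,1]$. A strictly convex function of one variable is minimized over an interval by clipping its unconstrained minimizer. Hence $\mathscr T(\lambda)=\mathrm{prox}_{\beta g}(\lambda-\beta\nabla f(\lambda))$.

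The convex function $F_i$ has slope $-(\sigma_i+\eta)$ on $[-1,0]$ and slope $\eta-\sigma_i$ on $[0,1]$. Let $I_i$ be its interval of minimizers in $[-1,1]$. Outside $I_i$ the slopes are nonzero, so their magnitudes are at least $\delta_*$. Therefore
$$F(\lambda)-F^*\ge\delta_*\sum_i\mathrm{dist}(\lambda_i,I_i)\ge\delta_*\,\mathrm{dist}\Big(\lambda,\prod_iI_i\Big),$$
where $F^*=-\sum_i\max\{\sigma_i-\eta,0\}$.

Finally, let $L\in\Omega$ have singular values $\ell_i\in[0,1]$, ordered in the same way as the $\sigma_i$. Von Neumann's trace inequality states that $\mathrm{tr}(L\hat\Pi)\le\sum_i\ell_i\sigma_i$. Thus $F(L)\ge\sum_i(\eta-\sigma_i)\ell_i\ge F^*$. ∎

### A.2 Proof of Lemma 3

By (4) and $q_k\in\partial g(z_k)$,
$$\begin{aligned}
0=F(x^*)&\ge f(x_k)+\langle\nabla f(x_k),x^*-x_k\rangle+\tfrac13\|a_k\|^2+g(z_k)+\langle q_k,x^*-z_k\rangle\\
&=\psi_k-\langle G_k,x_k-x^*\rangle+\tfrac13\|a_k\|^2.
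\end{aligned}$$
This is (6).

Convexity of $g$ gives
$$g(x_{k+1})\le g(z_k)+(1-\theta_k)\big(\epsilon_k+\langle q_k,G_k\rangle\big).$$
For $k=0$ this holds because $x_1=z_0$. Adding $f(x_{k+1})=f(x_k)-\theta_k\langle\nabla f(x_k),G_k\rangle+D_f(x_{k+1},x_k)$ proves (7).

Next,
$$\phi=f(x_k)-\langle\nabla f(x_k),G_k\rangle+\bar D+g(z_k)=\psi_k-\|G_k\|^2+\bar D,$$
which is the identity in (8). By (5), $\langle\bar b,G_k\rangle\ge\bar D+\frac13\|\bar b\|^2$. Together with (4), this gives
$$Y=2\langle\bar b,G_k\rangle-\|\bar b\|^2-\bar D\ge\bar D-\tfrac13\|\bar b\|^2\ge0.$$

For (9), let $\bar z$ be the point of $\mathcal S$ nearest to $z_k$. Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $0=F(\bar z)-F(x^*)\ge D_f(\bar z,x^*)$. By (4), $\nabla f(\bar z)=\nabla f(x^*)$. Since $\nabla f(z_k)+q_k=G_k-\bar b$, another use of (4) and $q_k\in\partial g(z_k)$ gives
$$0=F(\bar z)\ge\phi+\langle G_k-\bar b,\bar z-z_k\rangle+\tfrac13\|\nabla f(z_k)-\nabla f(x^*)\|^2.$$
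The Cauchy–Schwarz inequality now yields (9). The last assertion follows from $\phi\ge\delta\rho$. ∎

### A.3 Proof of Corollary 7

For any $L^{(0)}$, the iterates with $k\ge1$ lie in $\mathcal P\cap\Omega$. Let $\lambda_i^{(k)}$ and $\gamma_i^{(k)}$ be the coordinates of $L^{(k)}$ and $\mathscr T(L^{(k)})$. Let $\lambda_i^*$ be the point of $I_i$ nearest to $\lambda_i^{(1)}$. By Proposition 2, $L^*:=U\,\mathrm{diag}(\lambda^*)V^\top$ is a global minimizer.

The $i$-th coordinate map of $\mathscr T$ is nondecreasing and nonexpansive, and it fixes $\lambda_i^*$. Thus $\gamma_i^{(k)}$ and $\lambda_i^{(k+1)}$ lie between $\lambda_i^*$ and $\lambda_i^{(k)}$. The distances $r_k:=|\lambda_i^{(k)}-\lambda_i^*|$ are therefore nonincreasing and at most $2$.

If $\gamma_i^{(k)}\ne\lambda_i^*$, then $\gamma_i^{(k)}\notin I_i$. The number $(\lambda_i^{(k)}-\gamma_i^{(k)})/\beta$ is a subgradient at $\gamma_i^{(k)}$ of $F_i$ restricted to $[-1,1]$. By A.1, its magnitude is then at least $\delta_*$. So in all cases
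$$|\gamma_i^{(k)}-\lambda_i^*|\le\max\{r_k-\beta\delta_*,0\}.\tag{20}$$

**Part (a):** Let $\kappa:=\min\{1,\beta\delta_*/2\}$. Since $r_k\le2$, the right side of (20) is at most $(1-\kappa)r_k$. Thus $r_{k+1}\le(1-\theta\kappa)r_k$. Convexity of $F_i$ gives
$$F_i(\lambda_i^{(k+1)})-F_i(\lambda_i^*)\le(1-\theta\kappa)\big(F_i(\lambda_i^{(k)})-F_i(\lambda_i^*)\big).$$
Summing over $i$ proves (a).

**Part (b):** Suppose $r_k>\beta\delta_*$. Then $r_j>\beta\delta_*$ for $1\le j\le k$, so (20) gives $r_{j+1}\le r_j-\theta\beta\delta_*$ for these $j$. Hence
$$\beta\delta_*<r_k\le2-\theta\beta\delta_*(k-1),$$
that is, $\beta\delta_*s_k<2$. Consequently, $\beta\delta_*s_k\ge2$ implies $r_k\le\beta\delta_*$ in every coordinate. By (20), $\mathscr T(L^{(k)})=L^*$. Both claims follow from (1) and convexity.

**Part (c):** Apply Theorem 6 through Proposition 2. The coordinates of $\sum_{i\le l}u_iv_i^\top$ lie in $\{0,1\}$, and each $I_i$ meets $[0,1]$. We may therefore take $R=\sqrt N$. ∎
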